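# The Exact Price of Double Robustness for History-Aware Prediction Sets with Finitely Many Landmark Models

Claude

*Autonomous unpublished manuscript*

## Abstract

History-aware prediction sets for censored event times have been made doubly robust in two ways: by a union step that can overcover, and by an augmentation that needs an outcome model at every covariate update. We determine how much conservativeness is unavoidable when outcome models are supplied at only $m$ landmark times and no smoothness is assumed. We require coverage $1-\alpha$ among survivors whenever either the censoring model or all landmark models are correct. If the true and working probabilities of remaining uncensored are only known to be at least $\eta$, and $\alpha\le1/4$, then every procedure must, at some law, return sets as long as the shortest set with coverage $1-\eta\alpha$, however large $m$ is. If the error of the working cumulative hazard has known bounds between landmarks, with total $B$ and $\eta\le e^{-2B}$, we find the unavoidable coverage level for every $m$. With the best division of $B$ among the landmarks, it exceeds $1-\alpha$ by $(1+o(1))B\,\phi\{\Phi^{-1}(\alpha)\}/\sqrt m$. Both lower bounds hold at every sample size. A new augmented calibration rule attains both, up to root-$n$ sampling error and one grid step.

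## 1 Introduction

Wang, Levis, Yang and Han (2026) introduced History-Aware Prediction Sets (HAPS), which predict the event time of an individual who has survived to a decision time $\tau$ from the covariates recorded so far. HAPS is calibrated by inverse probability of censoring weighting (IPCW), so it relies on a censoring model.

They give two doubly robust extensions. HAPS-DR takes the union of the HAPS interval and the prediction model's own interval. It needs no further models, but it overcovers in their simulations. HAPS-A uses augmented IPCW (AIPCW) and avoids the union. It needs the conditional probability of eventual coverage at every time at which censoring can occur. The authors note that this is costly with many visits, and generally infeasible without strong modeling assumptions under continuous monitoring.

Can one obtain the calibration of HAPS-A from the inputs of HAPS-DR, or from prediction models at a few additional landmark times? We show that one cannot, and we compute the loss exactly.

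Under independent censoring and positivity alone, additional landmark models do not help in the worst case. For $\alpha\le1/4$ and every $m$, a doubly robust procedure can be forced up to coverage level $1-\eta\alpha$ (Theorem 3.1). They do help if the error of the censoring model is known to be spread over time. For total error $B$ and $\eta\le e^{-2B}$, the forced level is given by an explicit testing problem between two products of Bernoulli laws (Theorem 3.2). Algorithm 1 attains both levels, up to sampling and grid error (Theorem 4.2). In the second setting, $\lfloor\log_2(1/\alpha)\rfloor$ landmark models are no better than one, and the excess coverage eventually decays as $m^{-1/2}$ (Corollary 5.1). Root-$n$ calibration therefore requires a number of landmark models of the order of the sample size.

Every law in our lower bounds satisfies conditionally independent censoring, with one scalar covariate recorded at fixed visits. The obstruction is that the data cannot reveal which working model is the correct one.

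### 1.1 Related work

**Doubly robust conformal prediction under censoring.** Conformal survival analysis began with Candès et al. (2023). Sesia and Svetnik (2025) obtain double robustness by capping a calibrated bound at a fitted quantile, a one-sided analogue of HAPS-DR. Farina et al. (2025) and Si and Qiu (2025) use AIPCW (Robins and Rotnitzky, 1992) with baseline covariates. Mao (2026) extends it to multistate histories and, like HAPS-A, models conditional coverage along the whole history. Multiply robust longitudinal estimators also use a regression at each time point (Rotnitzky et al., 2017). Carvisiglia et al. (2026) calibrate intervals from landmark models. To our knowledge, there is no earlier lower bound or optimal procedure for the case where outcome models are available at only some times.

**Lower bounds with black-box nuisance models.** We treat the working models as given and the truth as otherwise unstructured, following Balakrishnan et al. (2023). Their bounds concern problems with a pilot estimate for each nuisance function, and they reduce to sampling error when one pilot of a doubly robust pair is exact. Ours persist when one side is exact. Hiding a dependence in an irregular function of a continuous covariate is an idea of Robins and Ritov (1997); see also Shah and Peters (2020).

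**Relationship with sensitivity analysis and differential privacy.** Our augmentation adapts the dual thresholds used in sharp sensitivity analysis (Dorn et al., 2021) and its sequential versions (Bruns-Smith and Zhou, 2023; Tan, 2025). Those papers bound unidentified parameters, whereas coverage is identified here. The function $V$ in our answer is known as the optimal composition curve of differential privacy (Kairouz et al., 2015; Murtagh and Vadhan, 2016), whose Gaussian approximation is studied by Dong et al. (2022). The constant $\phi\{\Phi^{-1}(\alpha)\}$ also governs the maximal variation of a bounded martingale (Mertens and Zamir, 1977). Our contribution is to prove that this curve is the minimax limit of doubly robust calibration, and to attain it from censored data.

## 2 Problem setup and assumptions

Let $T$ be the event time, $C$ the censoring time, and $\bar Z_t$ the covariate history through time $t$. The calibration sample consists of $n$ independent copies of $(X,\Delta,\bar Z_X)$, where $X=T\wedge C$ and $\Delta=1(T<C)$. All working models are fixed, as they are after conditioning on a training sample.

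Fix landmarks $\tau=t_1<\dots<t_m<t_{m+1}=\infty$, and call $(t_j,t_{j+1}]$ block $j$. The *landmark model* $\hat F_j(\cdot\mid\bar Z_{t_j})$ is a working conditional law of $T$ given $\bar Z_{t_j}$ and $T>t_j$. We take $\hat F_1$ to be atomless. For $\beta\in(0,1)$, the *candidate* $\mathcal C_\beta(\bar Z_\tau)$ is the equal-tailed interval of $\hat F_1$-probability $\beta$, as in HAPS. We set $\mathcal C_1=(\tau,\infty)$. The working censoring model is $\hat G(t)=\exp\{-\int_0^t\hat\lambda(u\mid\bar Z_u)\,du\}$. HAPS-DR uses these inputs with $m=1$.

**Prediction target and coverage criterion.** A *procedure* is any measurable, possibly randomized, map from the sample and the working models to a prediction set $\hat{\mathcal C}(\cdot)$. It may fit further models and need not return a candidate. Given $\alpha,\delta\in(0,1)$, it is *valid at* a law $P$ if, with probability at least $1-\delta$ over the sample,
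$$P\{T_{n+1}\in\hat{\mathcal C}(\bar Z_{\tau,n+1})\mid T_{n+1}>\tau,\ \hat{\mathcal C}\}\ge1-\alpha .$$
Double robustness asks for validity at every law under which $\hat G$ is correct, and at every law under which all $\hat F_j$ are correct, subject to the assumptions in force.

**Assumption 2.1 (Independent censoring given the history).** For $t\le T$,
$$P(C>t\mid T,\bar Z_T)=G(t):=\exp\Big\{-\int_0^t\lambda(u\mid\bar Z_u)\,du\Big\}.$$

**Assumption 2.2 (Positivity).** We have $P(T>\tau)>0$. For a known $\eta\in(0,1)$, $G(T)\ge\eta$ and $\hat G(T)\ge\eta$ almost surely.

These are the conditions of Wang et al. (2026), with weak inequalities for $\eta$. To describe how the error of $\hat G$ is spread over time, put
$$\rho_j=\frac{G(t_j\wedge T)}{\hat G(t_j\wedge T)},\qquad w_j=\frac{\rho_{j+1}}{\rho_j}.$$

**Assumption 2.3 (Error budgets).** For known $\varepsilon_1,\dots,\varepsilon_m\ge0$ with $B=\sum_j\varepsilon_j>0$, almost surely
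$$|\log w_j|=\Big|\int_{t_j\wedge T}^{t_{j+1}\wedge T}(\lambda-\hat\lambda)\,du\Big|\le\varepsilon_j,\qquad j=1,\dots,m.$$

**Remark 2.4.** For $m=1$, Assumption 2.2 implies Assumption 2.3 with $\varepsilon_1=\log(1/\eta)$. If $|\lambda-\hat\lambda|\le B/H$ on $[\tau,\tau+H]$ and there is no error afterwards, equally spaced landmarks give $\varepsilon_j=B/m$.

## 3 Lower bounds for doubly robust prediction sets

A *hard family* consists of working models and laws $Q,P_1,P_2,\dots$ that satisfy Assumptions 2.1 and 2.2 and have the following properties.

- The model $\hat G$ is exactly correct under $Q$, and all $\hat F_j$ are exactly correct under every $P_N$.
- The covariate is scalar and changes only at finitely many fixed visits.
- Everyone survives to $\tau$ and $\bar Z_\tau$ is constant, so a prediction set is a subset of the line.
- Under each law, every candidate with $\beta<1$ is a shortest set for its coverage.

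Write $|\cdot|$ for Lebesgue measure, and $\operatorname{len}_P(y)$ for the smallest measure of a set with coverage at least $y$ under $P$. We state the bounds in terms of length so that they apply to arbitrary sets. For a procedure that returns a candidate, $|\hat{\mathcal C}|\ge\operatorname{len}_P(y)$ implies coverage at least $y$. The procedure may know the whole family.

### 3.1 Under positivity alone

**Theorem 3.1.** Fix $\eta\in(0,1)$, $m\ge1$ and the landmarks. There is a hard family, with working cumulative hazard at most $m^{-1}\log(1/\eta)$ in every block, for which the following holds. For all $n$, $\delta$ and $\alpha\le1/4$, every procedure that is valid at $Q$ satisfies
$$\sup_N P_N^n\big\{|\hat{\mathcal C}|\ge\operatorname{len}_{P_N}(1-\eta\alpha)\big\}\ge1-\delta .$$

The bound does not improve with $m$, even though the working model places little censoring in any one block. For $\eta=1/2$, a nominal 90% procedure is forced to the length of a 95% set.

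### 3.2 Under error budgets

Let $\zeta_1,\dots,\zeta_m$ be independent, with $\zeta_j=e^{\varepsilon_j}$ with probability $\pi_j=1/(1+e^{\varepsilon_j})$ and $\zeta_j=e^{-\varepsilon_j}$ otherwise. Each has mean one. Put $L_j=\prod_{i\ge j}\zeta_i$ and $L_{m+1}=1$. Let $\ell_j$ be the nonincreasing function on $(0,1)$ that has the law of $L_j$ under Lebesgue measure. Define
$$V_j(x)=\int_0^x\ell_j(u)\,du,\qquad V=V_1,\qquad \alpha^*=1-V(1-\alpha).\tag{1}$$
The function $V$ is concave, fixes $0$ and $1$, and has slopes in $[e^{-B},e^B]$. Since $L_1$ is not constant, $\alpha^*<\alpha$.

**Theorem 3.2.** Fix the landmarks and budgets, and let $\eta\le e^{-2B}$. There are two hard families satisfying Assumption 2.3 such that, for all $n$, $\alpha$ and $\delta$:

(a) In the first, every procedure that is valid at all $P_N$ satisfies
$$Q^n\big\{|\hat{\mathcal C}|\ge\operatorname{len}_Q(1-\alpha^*)\big\}\ge1-\delta .$$

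(b) In the second, every procedure that is valid at $Q$ satisfies
$$\sup_NP_N^n\big\{|\hat{\mathcal C}|\ge\operatorname{len}_{P_N}(1-\alpha^*)\big\}\ge1-\delta .$$

In both families, $C$ is independent of $(T,\bar Z_T)$ under $Q$.

Thus the loss occurs whichever model is correct. In part (a), it occurs at a law with completely independent censoring and an exact censoring model.

The families do not depend on $n$ or $\alpha$. Hence they also apply to procedures with a coverage slack $\gamma_n$: in Theorem 3.2 the forced level becomes $V(1-\alpha-\gamma_n)\ge1-\alpha^*-e^B\gamma_n$. For a given $\alpha$, the families in both theorems can be chosen so that the forced length is an arbitrarily large multiple of $\operatorname{len}(1-\alpha)$. Appendix A contains the proofs.

## 4 An optimal doubly robust extension of HAPS

**Construction of the estimating function.** Let $W_j=1(C>t_j\wedge T)/\hat G(t_j\wedge T)$. For a binary outcome $Y$, with forecast $\hat M_j\in[0,1]$ at landmark $t_j$, define
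$$\Gamma(Y,\hat M)=1(T>\tau)\Big\{W_{m+1}Y+\sum_{j=1}^m(W_j-W_{j+1})\,c_j(\hat M_j)\Big\}.\tag{2}$$
This is observable, because the $j$th summand vanishes unless $X>t_j$, and $W_{m+1}$ vanishes unless $\Delta=1$.

When $\hat G=G$, the augmentation has mean zero for any bounded functions $c_j$. The choice $c_j(x)=x$ gives AIPCW with the latest forecast carried forward. We instead choose $c_j$ to control the largest possible mean when $\hat G$ is wrong. Let $\sigma_j(x)$ be the largest support point $s$ of $L_j$ with $P(L_j\ge s)\ge x$, and put
$$c_j(x)=D_j\{\sigma_j(x)\},\qquad D_j(s)=\frac{E(e^{\varepsilon_j}L_{j+1}-s)_+-E(e^{-\varepsilon_j}L_{j+1}-s)_+}{e^{\varepsilon_j}-e^{-\varepsilon_j}}\in[0,1].\tag{3}$$
If $\varepsilon_j=0$, put $c_j=0$. For equal budgets, (1) and (3) are binomial sums.

Let $Y_\beta=1\{T\in\mathcal C_\beta(\bar Z_\tau)\}$. Its forecast is $\hat M_{j,\beta}=\hat F_j\{\mathcal C_\beta(\bar Z_\tau)\mid\bar Z_{t_j}\}$ if $T>t_j$, and $\hat M_{j,\beta}=Y_\beta$ otherwise. Among survivors, $\hat M_{1,\beta}=\beta$. Set
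$$\Gamma^+_\beta=\Gamma(Y_\beta,\hat M_\beta),\qquad\Gamma^-_\beta=\Gamma(1-Y_\beta,1-\hat M_\beta).$$

> **Algorithm 1: Landmark-augmented calibration**
>
> **Input:** calibration sample; $\alpha$; working models; budgets; a finite grid $\Theta\subset(0,1]$ containing $1$.
>
> 1. Let $n_\tau=\#\{i:X_i>\tau\}$. If $n_\tau=0$, return $\mathcal C_1$.
> 2. For $\beta\in\Theta$, compute $\hat\mu^\pm(\beta)=\sum_{i:X_i>\tau}\Gamma^\pm_{\beta,i}\big/\sum_{i:X_i>\tau}W_{1,i}$.
> 3. Accept $\beta$ if (i) $\beta=1$, or (ii) $\beta\ge1-\alpha$ and $\hat\mu^-(\beta)\le\alpha$, or (iii) $\hat\mu^+(\beta)\ge1-\alpha^*$.
>
> **Output:** $\mathcal C_{\hat\beta}$, where $\hat\beta$ is the smallest accepted value.

**Survivor-conditional coverage.** Write $E_\tau=E(\cdot\mid T>\tau)$ and $\operatorname{cov}(\beta)=E_\tau Y_\beta$. Let $\mathcal F_j$ be generated by $T\wedge t_j$, $1(T\le t_j)$ and $\bar Z_{T\wedge t_j}$, and let $M_{j,\beta}=E_\tau(Y_\beta\mid\mathcal F_j)$. With $\rho_0=1$ and $e_j(\beta)=E_\tau|\hat M_{j,\beta}-M_{j,\beta}|$, define the model errors
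$$r_G=\sum_{j=0}^mE_\tau|\rho_{j+1}-\rho_j|,\qquad r_F=\max_{\beta\in\Theta}\Big\{e_1(\beta)+2\sum_{j=1}^m\sinh(\varepsilon_j)\,e_j(\beta)\Big\}.$$
Thus $r_G=0$ if the censoring model is correct, and $r_F=0$ if the landmark models are correct. Let $\mu^\pm(\beta)=E_\tau\Gamma_\beta^\pm/E_\tau W_1$.

**Lemma 4.1.** Under Assumptions 2.1–2.3, for every $\beta\in\Theta$,
$$|\mu^+(\beta)-\operatorname{cov}(\beta)|\le r_G/\eta,\qquad|\mu^-(\beta)-1+\operatorname{cov}(\beta)|\le r_G/\eta,\tag{4}$$
$$\mu^+(\beta)\le V(\beta)+e^B\eta^{-2}r_F,\qquad\mu^-(\beta)\le V(1-\beta)+e^B\eta^{-2}r_F.\tag{5}$$

**Theorem 4.2.** Under Assumptions 2.1–2.3, let
$$d=3e^{2B}\eta^{-2}\bigg\{\min(r_G,r_F)+\sqrt{\frac{\log(4|\Theta|/\delta)}{n_\tau}}\bigg\}.$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{cov}(\hat\beta)\ge1-\alpha-d,\qquad\text{and}\qquad\operatorname{cov}(\beta)\le1-\alpha^*+d\ \text{ for all }\beta\in\Theta\text{ with }\beta<\hat\beta .$$

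The first inequality is asymptotic double robustness. The second says that the algorithm stops no later than the first grid set whose coverage exceeds $1-\alpha^*+d$. By Theorem 3.2, when $\eta\le e^{-2B}$ no procedure can offer these guarantees on fine grids with a number larger than $\alpha^*$. The constant in $d$ does not depend on $m$.

Under positivity alone, one can discard all landmark models but the first and take $\varepsilon_1=\log(1/\eta)$, by Remark 2.4. Then $\alpha^*=\eta\alpha$ for $\alpha\le1/2$, so Theorem 3.1 is also sharp. The proofs are in Appendix B.

## 5 The number of landmark models

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 5.1.** Fix $\alpha\in(0,1)$ and the total budget $B>0$.

(a) If $m\le\log_2(1/\alpha)$, then $\alpha^*=e^{-B}\alpha$ for every division of the budget.

(b) For equal budgets, $\sqrt m\,(\alpha-\alpha^*)\to B\,\phi\{\Phi^{-1}(\alpha)\}$ as $m\to\infty$.

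(c) For every sequence of divisions of the budget, $\liminf_m\sqrt m\,(\alpha-\alpha^*)\ge B\,\phi\{\Phi^{-1}(\alpha)\}$.

The proof is in Appendix C. The rate has a simple explanation. Conditional coverage is a bounded martingale, so its $m$ increments can each have size about $m^{-1/2}$, and no more on average. In each block, an increment can be correlated with a censoring error of size $B/m$.

Table 1 evaluates (1). For its parameters, the approximation in part (b) calls for about 300 landmark models to bring the excess coverage down to one percentage point.

*Table 1: Unavoidable worst-case level for nominal 90% coverage, with $B=1$, $\eta\le e^{-2}$ and equal budgets.*

| Landmark models $m$ | 1 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $1-\alpha^*$ | 96.3% | 96.3% | 95.4% | 94.4% | 93.3% |

## 6 Discussion

The conservativeness of HAPS-DR can be capped but cannot be removed using its inputs alone. The cause is the information recorded after the decision time. Theorem 3.2 with $m=1$ needs only one later measurement that affects both censoring and survival. HAPS-A escapes the bounds because its outcome-side condition requires a correct model after every such measurement.

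**Limitations.** The lower bounds concern guarantees that are uniform over laws. They use censoring hazards that oscillate rapidly in a continuous covariate, so smoothness assumptions may reduce the price. Algorithm 1 needs the budgets, or $\eta$, as input, and underestimating them can cause undercoverage when the censoring model is wrong. We have not determined the exact price under budgets when $\eta>e^{-2B}$, under positivity alone when $\alpha>1/4$, or for history-dependent landmark times.

## References

- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bruns-Smith, D. and Zhou, A. (2023). Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662.
- Candès, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B*.
- Carvisiglia, L., Ranciati, S. and Signorelli, M. (2026). Dynamic prediction intervals for survival times. arXiv:2609.10409.
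- Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*.
- Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.
- Farina, R., Tchetgen Tchetgen, E. and Kuchibhotla, A. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.
- Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
- Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.
- Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel J. Math.*
- Murtagh, J. and Vadhan, S. (2016). The complexity of computing the optimal composition of differential privacy. *TCC*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
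- Robins, J. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*.
- Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
- Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. *ICML*.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Si, W. and Qiu, H. (2025). Training-set conditionally valid prediction sets with right-censored data. arXiv:2505.02213.
- Tan, Z. (2025). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. *Biometrika*; arXiv:2308.15725.
- Wang, Y., Levis, A., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.
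- Weyl, H. (1916). Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.*

## Appendix A. Proofs of the lower bounds

### A.1 A general construction

In each block, a new measurement encodes a bit that drives censoring. The bit is disclosed at the next landmark, so the landmark models can be correct without knowing the code.

Choose windows $[t_j',t_j'')$ with $t_j<t_j'<t_j''$, where $t_j''=t_{j+1}$ for $j<m$ and $t_m''<\infty$. The construction has three ingredients:

- a product Bernoulli law $p$ on $\{0,1\}^m$, with success probabilities $p_j\in(0,1)$;
- hazard values $h_j(x_{1:j})\ge0$;
- a kernel $K(\cdot\mid x)$ concentrated on $(t_m'',\infty)$.

For $t\in[t_j',t_j'']$, put
$$g_j(t\mid x_{1:j})=e^{-h_j(x_{1:j})(t-t_j')},\qquad\hat g_j(t\mid x_{1:j-1})=p_j\,g_j(t\mid x_{1:j-1},1)+(1-p_j)\,g_j(t\mid x_{1:j-1},0).$$
Write $g_j$ and $\hat g_j$ for the values at $t_j''$, and define
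$$q(x)=p(x)\prod_{j=1}^m g_j/\hat g_j .\tag{6}$$
Summing out $x_m,x_{m-1},\dots$ in turn shows that $q$ is a probability law, with marginals $q(x_{1:j})=p(x_{1:j})\prod_{i\le j}g_i/\hat g_i$.

Under every law, $U_1,\dots,U_m$ are independent uniforms on $(0,1)$, and $\xi$ is a random element of $\{0,1\}^m$. The covariate is $0$ before $t_1'$, equals $U_j$ in window $j$, and equals $\xi_j$ from the end of that window until the next one begins. Given $(U,\xi)$, the time $T$ has law $K(\cdot\mid\xi)$ and is independent of $C$. The censoring hazard is zero outside the windows, and $C=\infty$ is allowed. The laws differ as follows.

- Under $P_N$, $\xi_j=1\{NU_j\bmod1<p_j\}$, and the conditional survival function of $C$ within window $j$ is $g_j(\cdot\mid\xi_{1:j})$.
- Under $Q$, $\xi\sim q$ is independent of $U$, and that survival function is $\hat g_j(\cdot\mid\xi_{1:j-1})$.

In both cases the hazard is a function of the recorded history, so Assumption 2.1 holds. Let $\hat G$ be the censoring model of $Q$, and let
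$$\hat F_j=\sum_xp(x\mid x_{1:j-1}=\xi_{1:j-1})\,K(\cdot\mid x).$$
Under every $P_N$ we have $\xi\sim p$ and $T>t_j$ surely, and $\xi_{j:m}$ is independent of the history at $t_j$. Hence every $\hat F_j$ is correct.

**Lemma A.1.** For every event $\mathcal E$ determined by $n$ observations and independent randomization,
$$\lim_{J\to\infty}\frac1J\sum_{N=1}^JP_N^n(\mathcal E)=Q^n(\mathcal E).$$

*Proof.* Define an auxiliary law $P_\infty$ like $P_N$, except that $\xi\sim p$ is independent of $U$. It need not satisfy Assumption 2.1.

We first show that $P_\infty$ and $Q$ give the same observed-data law. Under both, $U$ is independent of $(\xi,C,T)$. An individual censored at time $t$ in window $j$ reveals $U_{1:j}$, $\xi_{1:j-1}=x_{1:j-1}$ and $t$. After summing over $x_j$, the density of $(x_{1:j-1},t)$ under $P_\infty$ is
$$p(x_{1:j-1})\Big(\prod_{i<j}g_i\Big)\{-\partial_t\hat g_j(t\mid x_{1:j-1})\}=q(x_{1:j-1})\Big(\prod_{i<j}\hat g_i\Big)\{-\partial_t\hat g_j(t\mid x_{1:j-1})\}.$$
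The right side is its density under $Q$. The probability of being uncensored with $\xi=x$ is $p(x)\prod_ig_i=q(x)\prod_i\hat g_i$ under both laws, and then $T\sim K(\cdot\mid x)$ under both.

Next condition on the $nm$ uniforms in the sample. Almost surely, these numbers and $1$ are linearly independent over the rationals. For such a vector $u$, the sequence $(Nu\bmod1)_{N\ge1}$ is equidistributed in $[0,1)^{nm}$ (Weyl, 1916). Therefore, if $N$ is uniform on $\{1,\dots,J\}$, the conditional law of the $nm$ bits converges to $p^{\otimes n}$. The space of bits is finite, so the convergence is in total variation. All remaining variables are generated from $(U,\xi)$ by the same kernel under $P_N$ and $P_\infty$. Dominated convergence completes the proof. ∎

For two positive laws $\nu,\nu'$ on $\{0,1\}^m$, define
$$V_{\nu,\nu'}(y)=\max\Big\{\sum_x\nu'(x)\psi(x):0\le\psi\le1,\ \sum_x\nu(x)\psi(x)=y\Big\}.$$
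Write $\operatorname{len}_\nu$ for the shortest length when $T\sim\sum_x\nu(x)K(\cdot\mid x)$.

**Lemma A.2.** For every $k\ge1$ there is a kernel $K$ such that, under both $\nu$ and $\nu'$, the density of $T$ is symmetric about a common center and nonincreasing away from it, and
$$\operatorname{len}_\nu(y)=\operatorname{len}_{\nu'}\{V_{\nu,\nu'}(y)\}=2y^k,\qquad0<y<1 .$$

*Proof.* Partition $(0,1)$ into consecutive intervals $I_x$ of lengths $\nu(x)$, in nonincreasing order of $\nu'(x)/\nu(x)$. Given $x$, draw $S$ uniformly from $I_x$, and put $T=t_m''+1\pm S^k$ with an independent fair sign.

Under $\nu$, $S$ is uniform. Under $\nu'$, it has a nonincreasing density, and its distribution function is $V_{\nu,\nu'}$ by the Neyman–Pearson lemma. Since $k\ge1$, the density of $S^k$ is nonincreasing in both cases. Central intervals are therefore shortest sets. The one of length $2y^k$ has coverages $y$ and $V_{\nu,\nu'}(y)$. ∎

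We apply Lemma A.2 with $(\nu,\nu')$ equal to $(p,q)$ or $(q,p)$. The candidates are then central intervals, so the construction is a hard family whenever positivity holds.

For $(\nu,\nu')=(p,q)$, let $\mathcal E=\{|\hat{\mathcal C}|\ge2(1-\alpha)^k\}$. Validity at every $P_N$ gives $P_N^n(\mathcal E)\ge1-\delta$ for all $N$. By Lemma A.1,
$$Q^n\big[|\hat{\mathcal C}|\ge\operatorname{len}_Q\{V_{p,q}(1-\alpha)\}\big]\ge1-\delta.\tag{7}$$
For $(\nu,\nu')=(q,p)$, validity at $Q$ gives $Q^n(\mathcal E)\ge1-\delta$, and so
$$\sup_NP_N^n\big[|\hat{\mathcal C}|\ge\operatorname{len}_{P_N}\{V_{q,p}(1-\alpha)\}\big]\ge1-\delta.\tag{8}$$
In either case, the ratio of the forced length to $\operatorname{len}_{\nu'}(1-\alpha)$ is $\{(1-\alpha)/V_{\nu,\nu'}^{-1}(1-\alpha)\}^k$. If $p\ne q$, this tends to infinity with $k$.

### A.2 Proof of Theorem 3.1

If $m=1$, add a second landmark, which only strengthens the claim. So let $m\ge2$, and take $p_j=(\eta^{1/m}-\eta)/(1-\eta)$ for all $j$. Choose the hazards so that $g_j=\eta$ if $x_j$ is the first zero of $x$, and $g_j=1$ otherwise.

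Then $\hat g_j=\eta^{1/m}$ if there is no zero before position $j$, and $\hat g_j=1$ otherwise. This gives Assumption 2.2 and the stated bound on the working hazard.

By (6), $p(x)/q(x)\ge\eta$ for all $x$, with equality at $\mathbf 1=(1,\dots,1)$. Using $\eta^u\le1-u+u\eta$ for $u\in[0,1]$,
$$q(\mathbf 1)=\Big(\frac{1-\eta^{1-1/m}}{1-\eta}\Big)^m\ge\Big(1-\frac1m\Big)^m\ge\frac14\ge\alpha .$$
Hence the smallest $p$-mean of a test with $q$-mean $\alpha$ is $\eta\alpha$, attained by a test supported on $\mathbf 1$. Taking complements gives $V_{q,p}(1-\alpha)=1-\eta\alpha$. Now apply (8). ∎

### A.3 Proof of Theorem 3.2

Take $p_j=\pi_j$ and $h_j=2\varepsilon_j(1-x_j)/(t_j''-t_j')$. Then $g_j$ equals $1$ or $e^{-2\varepsilon_j}$, and
$$\hat g_j=\pi_j+(1-\pi_j)e^{-2\varepsilon_j}=e^{-\varepsilon_j}.$$
The working hazard is deterministic, so censoring is completely independent under $Q$. Both $G(T)$ and $\hat G(T)$ are at least $e^{-2B}\ge\eta$. Also $w_j=1$ under $Q$ and $w_j=e^{\varepsilon_j(2\xi_j-1)}$ under $P_N$, so Assumption 2.3 holds.

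By (6), $q/p$ has the law of $L_1$ under $p$. Hence $V_{p,q}=V$. Moreover, $q$ is the product Bernoulli law with parameters $1-\pi_j$. Flipping all bits exchanges $p$ and $q$, so $V_{q,p}=V$ as well. Parts (a) and (b) follow from (7) and (8). ∎

This symmetry has a further consequence. Fill a test in increasing order of $q/p$ until its $p$-mean is $\alpha$. Its $q$-mean is $\alpha^*$, and it is optimal for $V_{q,p}(\alpha^*)$. Therefore
$$V(\alpha^*)=\alpha.\tag{9}$$

## Appendix B. Proofs of the coverage guarantees

### B.1 A one-block inequality

Let $H_j(s)=E(L_j-s)_+$ and $B_j=\sum_{i\ge j}\varepsilon_i$. Since $\int_0^x(\ell_j-s)\le\int_0^1(\ell_j-s)_+$,
$$V_j(x)\le H_j(s)+sx,\quad\text{with equality if }P(L_j>s)\le x\le P(L_j\ge s).\tag{10}$$
The condition for equality holds at $s=\sigma_j(x)$.

**Lemma B.1.** Let $\hat x\in[0,1]$. Let $(w,M)$ be any random pair in $[e^{-\varepsilon_j},e^{\varepsilon_j}]\times[0,1]$, and let $x=EM$. Then
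$$E\{wV_{j+1}(M)+(1-w)c_j(\hat x)\}\le V_j(x)+2\sinh(\varepsilon_j)e^{B_j}|x-\hat x|.$$

*Proof.* For $\varepsilon_j=0$ this is Jensen's inequality. Otherwise put $a=e^{-\varepsilon_j}$, $b=e^{\varepsilon_j}$ and $L=L_{j+1}$.

For $s>0$, the function $f_s(v)=E(vL-s)_+$ is convex. Its chord over $[a,b]$ has slope $D_j(s)$, and the value of the chord at $v=1$ is $\pi_jf_s(b)+(1-\pi_j)f_s(a)=H_j(s)$. Applying (10) to $V_{j+1}$ with threshold $s/w$ gives
$$wV_{j+1}(M)\le f_s(w)+sM\le H_j(s)+(w-1)D_j(s)+sM.$$
Let $\hat s=\sigma_j(\hat x)$. Since $|w-1|\le b-1$, the left side of the lemma is at most
$$H_j(s)+sx+(b-1)|D_j(s)-D_j(\hat s)|\qquad\text{for every }s>0.\tag{11}$$
Let $s_0=\sigma_j(x)$, and let $s_-\le s_+$ be the numbers $s_0,\hat s$ in increasing order.

*Case 1: $s_+\le b^2s_-$.* Take $s=\hat s$ in (11). By (10),
$$H_j(\hat s)+\hat sx=V_j(\hat x)+\hat s(x-\hat x)\le V_j(x)+(\hat s-s_0)(x-\hat x).$$
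The claim follows because $s_+-s_-\le s_+(1-a^2)\le e^{B_j}(b-a)$.

*Case 2: $s_+>b^2s_-$.* Take $s=s_0$, so that the first two terms of (11) sum to $V_j(x)$. Let $I=(s_-,s_+)$. Since $L$ takes finitely many positive values,
$$|D_j(s_0)-D_j(\hat s)|=\frac1{b-a}\int_a^bE\{L\,1(vL\in I)\}\,dv.$$
If $vL\in I$ for some $v\in[a,b]$, then $aL\in I$ or $bL\in I$. Otherwise we would have $aL\le s_-$ and $bL\ge s_+$, contradicting $s_+/s_->b/a$.

Now $L\le e^{B_{j+1}}$, and $\zeta_j$ takes each of its two values with probability at least $1/(1+b)$. The last display is therefore at most
$$e^{B_{j+1}}\{P(aL\in I)+P(bL\in I)\}\le e^{B_{j+1}}(1+b)\,P(L_j\in I).$$
The equality conditions in (10) give $P(L_j\in I)=P(L_j>s_-)-P(L_j\ge s_+)\le|x-\hat x|$. Finally, $(b-1)(1+b)e^{B_{j+1}}=(b-a)e^{B_j}$. ∎

### B.2 Proof of Lemma 4.1

We treat $\Gamma^+_\beta$. The proof for $\Gamma^-_\beta$ is the same, with outcomes and forecasts replaced by their complements. Drop $\beta$ from the subscripts, and write $c_j$ for $c_j(\hat M_j)$.

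Assumption 2.1 gives $E(W_j\mid T,\bar Z_T)=\rho_j$. Hence $E_\tau W_1=E_\tau\rho_1$ and $E_\tau\Gamma^+=E_\tau R$, where
$$R=\rho_{m+1}Y+\sum_{j=1}^m(\rho_j-\rho_{j+1})c_j=\rho_1Y+\sum_{j=1}^m(\rho_{j+1}-\rho_j)(Y-c_j).$$
Consequently,
$$(\mu^+-E_\tau Y)\,E_\tau\rho_1=E_\tau\{(\rho_1-1)(Y-E_\tau Y)\}+\sum_{j=1}^mE_\tau\{(\rho_{j+1}-\rho_j)(Y-c_j)\}.$$
The right side has absolute value at most $r_G$, and $\rho_1\ge\eta$. This proves (4).

For (5), note that $V_{m+1}(M_{m+1})=Y$. Telescoping gives
$$R=\rho_1V(M_1)+\sum_{j=1}^m\rho_j\{w_jV_{j+1}(M_{j+1})+(1-w_j)c_j-V_j(M_j)\}.$$
The variables $\rho_j$, $M_j$ and $\hat M_j$ are $\mathcal F_j$-measurable, and $E_\tau(M_{j+1}\mid\mathcal F_j)=M_j$. Apply Lemma B.1 conditionally on $\mathcal F_j$, and use $\rho_j\le\rho_1e^{B-B_j}$. This yields
$$E_\tau R\le E_\tau\Big[\rho_1\Big\{V(M_1)+2e^B\sum_{j=1}^m\sinh(\varepsilon_j)|M_j-\hat M_j|\Big\}\Big].$$
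Finally, $V(M_1)\le V(\beta)+e^B|M_1-\beta|$ and $\rho_1/E_\tau\rho_1\le\eta^{-2}$. Dividing by $E_\tau\rho_1$ proves (5). ∎

### B.3 Proof of Theorem 4.2

If $n_\tau=0$, then $d=\infty$. Otherwise, condition on which individuals have $X>\tau$. Their observations are independent draws from the at-risk law.

For such an individual, the weights $W_j$ are nondecreasing within $[1,\eta^{-1}]$, until they possibly drop to zero and stay there. So at most one term of (2) is positive, and it is at most $\eta^{-1}$. The negative terms sum to at least $-\eta^{-1}$. Thus $|\Gamma^\pm_\beta|\le\eta^{-1}$ and $|\mu^\pm(\beta)|\le\eta^{-1}$.

The variables $\Gamma_\beta^\pm-\mu^\pm(\beta)W_1$ have at-risk mean zero and absolute value at most $2\eta^{-2}$. Hoeffding's inequality, a union bound and $W_1\ge1$ show that, with probability at least $1-\delta$,
$$\max_{\beta\in\Theta,\ \pm}|\hat\mu^\pm(\beta)-\mu^\pm(\beta)|\le u:=\eta^{-2}\sqrt{8\log(4|\Theta|/\delta)/n_\tau}.$$
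On this event, we prove both conclusions with each of two error bounds.

*Using the censoring model.* Let $d_G=u+r_G/\eta$. By (4) and $\alpha^*\le\alpha$, each acceptance condition implies $\operatorname{cov}(\beta)\ge1-\alpha-d_G$. A rejected $\beta$ fails (iii), so $\operatorname{cov}(\beta)\le1-\alpha^*+d_G$.

*Using the landmark models.* Let $u'=u+e^B\eta^{-2}r_F$. If (i) or (ii) holds, then $\beta\ge1-\alpha$. If (iii) holds, then (5) gives $V(\beta)\ge V(1-\alpha)-u'$. The slopes of $V$ are at least $e^{-B}$, so every accepted $\beta$ satisfies $\beta\ge1-\alpha-e^Bu'$.

A rejected $\beta$ fails (ii). Either $\beta<1-\alpha$, or (5) and (9) give $V(1-\beta)\ge V(\alpha^*)-u'$. In both cases $\beta\le1-\alpha^*+e^Bu'$. Since $|\operatorname{cov}(\beta)-\beta|\le r_F$, both conclusions hold with error $d_F=r_F+e^Bu'$.

Every grid point below $\hat\beta$ is rejected, and $\min(d_G,d_F)\le d$. ∎

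## Appendix C. Proof of Corollary 5.1

**Part (a).** The smallest value of $L_1$ is $e^{-B}$, and it has probability at least $2^{-m}\ge\alpha$. Hence $\alpha^*=\int_{1-\alpha}^1\ell_1=e^{-B}\alpha$.

**Part (b).** Write $\phi_\alpha=\phi\{\Phi^{-1}(\alpha)\}$ and $v^2=\sum_j\varepsilon_j^2$. We show that, for any sequence of budgets,
$$v\to0\ \text{ and }\ \max_j\varepsilon_j/v\to0\quad\Longrightarrow\quad(\alpha-\alpha^*)/v\to\phi_\alpha.\tag{12}$$
The sum $\log L_1=\sum_j\log\zeta_j$ has mean $-\sum_j\varepsilon_j\tanh(\varepsilon_j/2)=O(v^2)$ and variance $v^2\{1+o(1)\}$. By Lindeberg's theorem and the delta method, $(1-L_1)/v$ converges in law to a standard normal variable. Its second moment is bounded, because
$$\operatorname{Var}L_1=\prod_j(2\cosh\varepsilon_j-1)-1=O(v^2).$$
Its quantile function $(1-\ell_1)/v$ therefore converges to $\Phi^{-1}$ in $L^1(0,1)$. It follows that
$$\frac{\alpha-\alpha^*}{v}=\int_{1-\alpha}^1\frac{1-\ell_1(u)}v\,du\ \longrightarrow\ \int_{1-\alpha}^1\Phi^{-1}(u)\,du=\phi_\alpha .$$
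Equal budgets have $v=B/\sqrt m$, which proves (b).

**Part (c).** Reducing a budget cannot increase $\alpha-\alpha^*$. Indeed, it decreases $\zeta_j$ in convex order, and hence decreases $H_1$. By (10), $V(x)=\min_s\{H_1(s)+sx\}$ decreases as well.

Let $\bar\alpha=\min(\alpha,1-\alpha)$ and $A=B\phi_\alpha/\bar\alpha$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $\max_j\varepsilon_j>A/\sqrt m$. Reduce the largest budget to $\varepsilon=A/\sqrt m$ and all others to zero. The reduced curve is $\min\{e^\varepsilon x,\,1-e^{-\varepsilon}(1-x)\}$. Hence
$$\alpha-\alpha^*\ge\bar\alpha(1-e^{-\varepsilon})=\{1+o(1)\}B\phi_\alpha/\sqrt m .$$

Suppose instead that $\max_j\varepsilon_j\le A/\sqrt m$. Replace each budget by $\varepsilon_j'=\min(\varepsilon_j,m^{-2/3})$. Let $B'$ be the total of the original budgets that exceed $m^{-2/3}$. There are at least $B'\sqrt m/A$ of them. Once $m^{1/6}\ge2AB$,
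$$\sum_j\varepsilon_j'^2\ge\frac{(B-B')^2}{m}+\frac{B'm^{-5/6}}{A}\ge\frac{B^2}m .$$
Also $\sum_j\varepsilon_j'^2\le Bm^{-2/3}\to0$, and $\max_j\varepsilon_j'/(\sum_j\varepsilon_j'^2)^{1/2}\le m^{-1/6}/B\to0$. Applying (12) to the reduced budgets gives $\alpha-\alpha^*\ge\{1+o(1)\}B\phi_\alpha/\sqrt m$. ∎
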